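# The Minimax Subsampling Ratio of Subagging: A Redundancy Sum Rule for the Hoeffding Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Subagging at ratio $\alpha$ multiplies the order-$c$ Hoeffding component of a learner's variance by at most $\alpha^c$. This fact can guide the choice of $\alpha$ only if one knows at which orders the variance lies. We prove a finite-sample sum rule that controls these orders for every symmetric learner through one number, its coding redundancy $R$. For an interpolator, $R$ is the information that the fitted model retains about the training *inputs*; memorizing noisy labels costs nothing. With labels in $[0,1]$, the subagged estimator has mean squared error at most $(R+2)/n$ for every $\alpha\in[1/2,2/3]$. This bound is asymptotically sharp, and every other ratio has a strictly larger worst-case error. Both classical defaults, $1/2$ and $0.632$, are therefore minimax optimal. As a consequence, ordinary bagging makes the shortest interpolating program and the smallest interpolating threshold network consistent, although both are inconsistent on their own. Subagging at any fixed ratio does the same for $L_2$-boosting run to interpolation in a sparse Gaussian model.

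## 1 Introduction

Bagging (Breiman, 1996) and subagging (Bühlmann and Yu, 2002) average a base learner over random parts of the training set. Two values of the ratio $\alpha=k/n$ of subsample size to sample size have long been standard. One is $1/2$. The other is $1-1/e\approx0.632$, the fraction of distinct points in a bootstrap sample. Neither was obtained by minimizing a risk.

Su et al. (2026) proposed to understand $\alpha$ through the Hoeffding decomposition. They view subagging as a low-pass filter and argue that the best ratio decreases with the learner's complexity. They model an interpolator by a stylized spectrum whose noise sits at one very high order.

The spectrum is an input to that theory and is not derived for any learner. Interpolation alone does not determine it. For example, the nearest neighbor rule interpolates, yet bagging makes it consistent only if $\alpha\to0$ (Hall and Samworth, 2005). Two questions remain:

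- ***Which property of a learner forces its variance into high interaction orders?***
- ***Given that property, which subsampling ratio is best?***

We answer both in terms of the redundancy $R$, which measures how wastefully the learner describes its training labels. A model may spend order $k$ bits on label noise and still have $R=O(\log k)$. Our contributions are as follows.

- **A spectral sum rule.** Let $V_0$ be the squared bias and $V_c$ the variance at order $c$. For labels in $[0,1]$, every symmetric learner satisfies $\sum_c V_c/(c+1)\le (R+2)/(2k+2)$ (Theorem 4.1). An interpolator with $R=o(k)$ thus has almost none of its variance at orders $o(k/(R+2))$.

- **The minimax ratios.** The worst-case error of subagging, over learners with redundancy at most $r$, is asymptotically minimized exactly on $\alpha\in[1/2,2/3]$, where it equals $r/n$ (Theorems 5.1 and 5.3). The lower bound holds already for deterministic shortest-description interpolators.

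- **From tempered to benign overfitting.** Shortest programs and minimal networks overfit in a tempered but inconsistent way (Manoj and Srebro, 2023; Harel et al., 2024). We show that the default bootstrap makes them consistent (Theorems 6.2 and 6.3). For shortest programs, leaving out slightly more than $\log n$ points can suffice.

- **Two classical estimators.** Subagging gives standard two-part minimum description length (MDL) estimation a resolvability bound without enlarging its penalty (Corollary 6.1). It also makes interpolating $L_2$-boosting consistent (Theorem 6.4).

## 2 Related Work

### 2.1 Bagging and the Choice of Ratio

The variance formula for subagging is Hoeffding's (1948) formula for U-statistics. We take its reading as a filter from Su et al. (2026). Buja and Stuetzle (2006) and Friedman and Hall (2007) single out half-sampling because it imitates the bootstrap for smooth statistics.

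Exact risks are known for particular learners, such as ridge and ridgeless regression (Patil et al., 2023). Guarantees for general learners concern other properties, such as stability (Soloff et al., 2024) and noise-free classification (Larsen, 2023). We know of no earlier theorem that identifies the minimax ratios over a general class of learners.

### 2.2 Tempered Overfitting of Compressing Interpolators

The closest work is that of Manoj and Srebro (2023). Under label flips of rate $\eta$, they show that the shortest interpolating program has limiting error $2\eta(1-\eta)$. Harel et al. (2024) prove the same for minimal threshold networks. These results concern a single model. They do not control the dependence between models trained on overlapping samples, which is what determines the effect of bagging.

Nakkiran and Bansal (2020) observe experimentally that ensembles of interpolators approximate conditional label probabilities. Nikolaou (2026) gives an information-theoretic account of voting among independently trained copies.

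### 2.3 Redundancy and Noise Sensitivity

Barron (1987) used the chain rule to bound the average risk of Bayes predictors by their redundancy. Barron and Cover (1991) and Zhang (2006) bound the risk of MDL with an enlarged penalty. For the standard penalty, Zhang proves weak convergence and shows that resolvability alone gives no Hellinger rate.

Our proof applies Barron's chain rule to an arbitrary learner and expands each term in the Hoeffding basis. The conclusion is a form of noise sensitivity (Benjamini et al., 1999). Bounding the area under a correlation curve is also the mechanism behind the equivalence of superconcentration and chaos (Chatterjee, 2014).

## 3 Mathematical Framework

Logarithms are natural unless a base is shown, and all spaces are standard Borel.

### 3.1 Problem Setup and the Subagging Estimator

Let $Z_i=(X_i,Y_i)$, $i\le n$, be i.i.d. with law $P$. Put $f^*(x)=\mathbb E[Y\mid X=x]$, and write $\|\cdot\|$ for the norm of $L^2(P_X)$. The error of an estimator $\hat F$ is $\mathrm{MSE}(\hat F)=\mathbb E\|\hat F-f^*\|^2$.

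A *base learner* maps $Z_{1:k}$ to a model $W\in\mathcal W$. It may be randomized, but the conditional law of $W$ must not depend on the order of the data. Each model $w$ specifies a predictive law $q_w(\cdot\mid x)$ with mean $g_w(x)$. We write $Q_w(dx,dy)=P_X(dx)\,q_w(dy\mid x)$.

A learner is an *interpolator* if $g_W(X_i)=Y_i$ for all $i\le k$ almost surely. In that case we take $q_w(\cdot\mid x)$ to be the point mass at $g_w(x)$.

With $h(x;Z_{1:k})=\mathbb E[g_W(x)\mid Z_{1:k}]$, the subagged estimator is

$$\hat F_{n,k}(x)=\binom nk^{-1}\sum_{S\subseteq[n],\,|S|=k}h(x;Z_S),\qquad \alpha=\frac kn .$$

The *bounded case* is the case in which the labels and all predictive laws are supported in $[0,1]$. There, using $B$ independently drawn subsamples in place of all of them adds at most $1/(4B)$ to the MSE.

**Assumption 3.1 (Control of Means).** The quantity $V=\mathbb E\|h-f^*\|^2$ is finite, and there is a constant $\kappa$ such that every probability measure $\nu$ on $\mathcal W$ satisfies

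$$\Big\|\int g_w\,\nu(dw)-f^*\Big\|^2\le\kappa\,\mathrm{KL}\Big(P\,\Big\|\int Q_w\,\nu(dw)\Big).$$

In the bounded case this always holds, with $\kappa=1/2$ and $V\le1$. Indeed, the means of two laws on $[0,1]$ differ by at most their total variation distance, and Pinsker's inequality applies at each $x$. General $\kappa$ is needed only in Section 6.4.

### 3.2 The Hoeffding Spectrum

Let $\bar h=\mathbb Eh$. The Hoeffding decomposition is

$$h-\bar h=\sum_{\emptyset\ne C\subseteq[k]}h_{|C|}(x;Z_C).$$

Its terms are orthogonal, and each has mean zero in every one of its data arguments. Define

$$V_0=\|\bar h-f^*\|^2,\qquad V_c=\binom kc\,\mathbb E\|h_c\|^2\quad(1\le c\le k).$$

Thus the squared bias is treated as order zero, and $V=\sum_{c=0}^kV_c$.

**Lemma 3.2 (Filtering Identities; Hoeffding, 1948; Su et al., 2026).** Let $\gamma_c=\binom kc/\binom nc$, so that $\gamma_c\le\alpha^c$. For $0\le j\le k$,

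$$\mathrm{MSE}(\hat F_{n,k})=\sum_{c=0}^k\gamma_cV_c,\qquad \mathbb E\big\|\mathbb E[h\mid Z_{1:j}]-f^*\big\|^2=\sum_{c=0}^k\frac{\binom jc}{\binom kc}V_c. \tag{1}$$

*Proof.* In $\hat F_{n,k}$, each of the $\binom nc$ terms of order $c$ has coefficient $\gamma_c$. Conditioning $h$ on $Z_{1:j}$ keeps exactly the $\binom jc$ terms of order $c$ with $C\subseteq[j]$. Both identities follow by orthogonality. ∎

### 3.3 The Redundancy of a Learner

**Definition 3.3 (Redundancy).** The redundancy of the learner at sample size $k$ is

$$R=R_k=\mathbb E\,\mathrm{KL}\big(P_{Z_{1:k}\mid W}\,\big\|\,Q_W^{\otimes k}\big).$$

It is small when the training set, seen from the fitted model, looks like a sample drawn from that model.

**Lemma 3.4 (Two Readings of Redundancy).**

(i) Let $\mathcal W$ be countable, with weights $\pi(w)\ge 0$ such that $\sum_w\pi(w)\le1$. Suppose the true and predictive label laws have densities $p$ and $q_w$ with respect to one measure. Then

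$$R\le\mathbb E\Big[\log\frac1{\pi(W)}+\sum_{i=1}^k\log\frac{p(Y_i\mid X_i)}{q_W(Y_i\mid X_i)}\Big]. \tag{2}$$

(ii) For an interpolator, $R=I(X_{1:k};W)$. If the label set is finite, this equals $I(Z_{1:k};W)-kH(Y\mid X)$.

The proof is in Appendix A. The right side of (2) is the expected length of a two-part code for the labels, minus their entropy.

## 4 The Spectral Sum Rule

### 4.1 Main Inequality

**Theorem 4.1 (Sum Rule).** Under Assumption 3.1, for every $k\ge1$,

$$\sum_{c=0}^k\frac{V_c}{c+1}\;\le\;\frac{\kappa R+V}{k+1}. \tag{3}$$

In the bounded case the right side is at most $\Delta:=\dfrac{R+2}{2(k+1)}$.

*Proof sketch and methodological insight.* Reveal the training points one at a time. After $j$ points, predict the next one by averaging $Q_W$ over all ways of completing the training set. The chain rule shows that the divergences of these predictions from $P$ sum to at most $R$. The mean of the $j$-th prediction is $\mathbb E[h\mid Z_{1:j}]$. By (1), its error is the spectrum filtered at ratio $j/k$. So the redundancy bounds the area under the whole filtering curve, and order $c$ enters that area with weight $1/(c+1)$. The full proof is in Appendix B.

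### 4.2 The Spectrum of an Efficient Interpolator

For binary labels let $\bar\sigma^2=\mathbb E[f^*(X)(1-f^*(X))]$ be the noise variance.

**Corollary 4.2 (Noise Lies at High Orders).** Suppose the labels are binary, the learner is deterministic and each $g_w$ takes values in $\{0,1\}$. Then, for every $m\ge 0$,

$$\Big|\sum_{c\ge1}V_c-\bar\sigma^2\Big|\le\sqrt\Delta,\qquad \sum_{c\le m}V_c\le(m+1)\Delta .$$

The expected misclassification rate of a single model is within $\sqrt\Delta$ of $2\bar\sigma^2$.

**Remark 4.3 (Relation to the Bi-Modal Model).** When $R=o(k)$, such a learner reproduces the entire noise variance, as the nearest neighbor rule does. Almost none of it lies at orders $o(k/(R+2))$. This derives the high-order noise that Su et al. postulate in their case study. Conversely, an interpolator can keep a constant amount of variance at bounded orders only by retaining $\Omega(k)$ nats about its inputs.

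## 5 Finite-Sample Risk and the Optimal Subsampling Ratio

### 5.1 Finite-Sample Generalization Bound

For $0<\alpha<1$ define

$$\varphi(\alpha)=\max_{c\ge0}\,(c+1)\alpha^{c-1}.$$

Comparing consecutive terms shows that order $c$ attains the maximum when $\frac c{c+1}\le\alpha\le\frac{c+1}{c+2}$.

| Range of $\alpha$ | Worst order | $\varphi(\alpha)$ |
|---|---|---|
| $(0,1/2)$ | bias, $c=0$ | $1/\alpha>2$ |
| $[1/2,2/3]$ | main effects, $c=1$ | $2$ |
| $(2/3,1)$ | interactions, $c\ge2$ | at least $3\alpha>2$ |

Since $(c+1)\alpha^c\le\sum_{i\le c}\alpha^i$, we also have $\varphi(\alpha)\le1/(\alpha(1-\alpha))$.

**Theorem 5.1 (Risk of Subagging).** Under Assumption 3.1, for $1\le k<n$,

$$\mathrm{MSE}(\hat F_{n,k})\le\varphi(\alpha)\,\frac{\kappa R+V}{n}.$$

In particular, in the bounded case,

$$\mathrm{MSE}(\hat F_{n,k})\le\frac{R+2}{n}\qquad\text{whenever}\quad \tfrac12\le\alpha\le\tfrac23 .$$

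*Proof.* We have $\gamma_c\le\alpha^c\le\alpha\varphi(\alpha)/(c+1)$. Insert this in (1), apply (3), and use $\alpha/(k+1)\le1/n$. ∎

For comparison, the bias bound $V_0\le\Delta$ and the classical estimate $\gamma_c\le\alpha$ give only $\Delta+\alpha/4$. That bound does not vanish at any fixed ratio, and tuning $\alpha$ brings it only to order $\sqrt{(R+2)/n}$.

Let $\hat F_{\rm bag}$ be the ordinary bagged estimator, based on $n$ draws with replacement. We apply it to learners that ignore repeated draws of an observation, as any rule returning a smallest interpolating model does.

**Corollary 5.2 (Ordinary Bagging).** In the bounded case, for $n\ge20$,

$$\mathrm{MSE}(\hat F_{\rm bag})\le\frac{2+\max_{n/2\le k\le2n/3}R_k}{n}+2e^{-n/800}.$$

The proof is in Appendix B.

### 5.2 The Minimax Ratios

Let $\mathcal M(n,k,r)$ be the supremum of $\mathrm{MSE}(\hat F_{n,k})$ over all distributions and learners in the bounded case with $R_k\le r$. Put

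$$\psi(\alpha)=\frac1\alpha\max\Big\{1,\ \sup_{t>0}\frac{t\,(e^{\alpha t}-1)}{e^t-1-t}\Big\}.$$

**Theorem 5.3 (Minimax Subsampling Ratios).** Suppose $k/n\to\alpha\in(0,1)$, $r/\log n\to\infty$ and $r/n\to0$. Then

$$\psi(\alpha)-o(1)\;\le\;\frac{2n}{r}\,\mathcal M(n,k,r)\;\le\;\varphi(\alpha)+o(1).$$

The lower bound holds even for fair-coin labels and learners that return the first interpolating function in a fixed list. Moreover:

1. $\psi=\varphi$ on $(0,2/3]$;
2. $\psi>2$ on $(2/3,1)$;
3. both functions are asymptotic to $1/(e(1-\alpha))$ as $\alpha\to1$.

Hence the asymptotically minimax ratios in $(0,1)$ are exactly $\alpha\in[1/2,2/3]$, and for them $\mathcal M(n,k,r)=(1+o(1))\,r/n$.

*Proof sketch and methodological insight.* We list random functions whose label probabilities differ slightly from $1/2$. The first one that fits the data is nearly a posterior draw, and its index is an efficient code for the labels. Pushing all probabilities in one direction spends the redundancy on bias, which penalizes $\alpha<1/2$. Giving them rare, centered perturbations spends it on orders $c\ge1$, with weights proportional to $t^{c+1}/(c+1)!$. This penalizes $\alpha>2/3$. The full proof is in Appendix C.

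**Remark 5.4 (Growing Redundancy).** A budget that is essentially independent of $k$ describes a target with a short description. In nonparametric problems a natural budget is $r=k^\gamma$ with $0<\gamma<1$. Theorem 5.3 then applies with $\varphi$ and $\psi$ multiplied by $\alpha^\gamma$, and $\alpha=1/2$ becomes the unique minimax ratio.

## 6 Concrete Case Studies

### 6.1 Standard Two-Part MDL

In the setting of Lemma 3.4(i), let $W$ maximize $\pi(w)\prod_iq_w(Y_i\mid X_i)$, assuming a maximizer exists. This is the maximum a posteriori estimator, or two-part MDL with the standard penalty.

**Corollary 6.1 (Resolvability Bound).** In the bounded case, for $\alpha\in[1/2,2/3]$,

$$\mathrm{MSE}(\hat F_{n,k})\le\inf_w\Big\{\alpha\,\mathrm{KL}(P\|Q_w)+\frac{\log(1/\pi(w))+2}{n}\Big\}.$$

*Proof.* Replacing $W$ by a fixed $w$ can only increase the bracket in (2). Now apply Theorem 5.1. ∎

No entropy or tail condition on $\pi$ is needed. For the Hellinger risk of the estimator without subagging, some such condition is necessary (Zhang, 2006, Section 4.4).

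### 6.2 The Shortest Interpolating Program

Let inputs lie in $\{0,1\}^{\mathbb N}$ and labels in $\{0,1\}$. Fix a universal prefix-free language whose programs can read the input bits. Put $g_w(x)=1$ if program $w$ halts on $x$ with output $1$, and $g_w(x)=0$ otherwise. The learner returns the shortest program that outputs every training label, with ties broken lexicographically.

Assume that the first position at which two independent inputs differ has finite mean $\bar b$. A *reference rule* is a program $v$, of length $|v|$ bits, that reads only the first $b_v\ge1$ input bits and outputs a rational $v(x)\in(0,1)$. Let $\mathrm{KL}(v)$ be the mean divergence $\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(f^*(X))\,\|\,\mathrm{Ber}(v(X))\big)$.

**Theorem 6.2 (Bagged Shortest Programs).** There is a constant $C$, depending only on the language, such that for all $n\ge2$,

$$\mathrm{MSE}(\hat F_{\rm bag})\le\inf_v\Big\{\mathrm{KL}(v)+\frac{|v|\log2+C\log(n\,\bar b\,b_v)}{n}\Big\}.$$

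For every $P$ with $\bar b<\infty$, we have $\mathrm{MSE}(\hat F_{\rm bag})\to0$, and $\mathrm{MSE}(\hat F_{n,k})\to0$ whenever $k/n\to\alpha\in(0,1)$. The MSE of a single program tends to $\bar\sigma^2$. If $f^*$ is itself a reference rule, then

$$\mathrm{MSE}(\hat F_{n,n-m})=O\Big(\frac{\log n}{m}\Big)\qquad(1\le m\le n/2).$$

*Proof sketch.* A program can fit the labels by naming one member of a canonical list of functions that look like draws from $v$. The name costs the log-loss of $v$, up to logarithmic terms. The full proof is in Appendix D.

Every member of this ensemble fits its noise exactly and outputs only $0$ or $1$. Their average nevertheless estimates label probabilities with an oracle bound over all reference rules, without any tuning.

### 6.3 The Smallest Interpolating Neural Network

We use the binary threshold networks of Harel et al. (2024). The input lies in $\{0,1\}^d$. With $d_0=d$, layer $l$ computes

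$$u\mapsto\mathbf 1\{\lambda\odot(Au)+b>0\},$$

where $A\in\{0,1\}^{d_l\times d_{l-1}}$, $\lambda\in\{-1,0,1\}^{d_l}$ and $b\in\{-d_{l-1}+1,\dots,d_{l-1}\}^{d_l}$.

Labels come from a teacher network of fixed depth $L^*$ and are flipped independently with fixed probability $\eta\in(0,1/2)$. The learner returns an interpolating network of depth $\max(L^*,14)+2$ with the fewest weights $\sum_l d_ld_{l-1}$, using a fixed order for ties. If two equal inputs carry different labels, it predicts a fair coin.

**Theorem 6.3 (Bagged Minimal Networks).** Suppose the teacher has at most $n^{1/5}$ neurons, $d\le n^{2/5}$, and $\max_xP(X=x)=o(n^{-2})$. Then $\mathrm{MSE}(\hat F_{\rm bag})\to0$, and $\mathrm{MSE}(\hat F_{n,k})\to0$ whenever $k/n\to\alpha\in(0,1)$. The majority vote therefore has limiting error $\eta$, while a single network has limiting error $2\eta(1-\eta)$.

The proof is in Appendix E.

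### 6.4 $L_2$-Boosting Run to Interpolation

Small redundancy does not require exhaustive search. Let $X\sim N(0,I_d)$ and $Y=\beta^\top X+\varepsilon$, with independent $\varepsilon\sim N(0,\sigma^2)$ and fixed $\sigma>0$. Assume that $|\beta|_2\le1$ and that $\beta$ has at most $s$ nonzero entries, where $s\ge1$.

Componentwise $L_2$-boosting with step size one, also called matching pursuit, starts from $b_0=0$. At each step it regresses the residual on the single coordinate that most reduces the training error, and adds that fit. Let $b_\infty$ be its interpolating limit. Bühlmann (2006) proves consistency of boosting with early stopping. Su, Li and Liu (2026) study its overfitting through the $\ell_1$ implicit bias.

**Theorem 6.4 (Subagged Boosting).** Suppose $\log(d/n)/\log\log n\to\infty$, $s\log d=o(n)$ and $k/n\to\alpha\in(0,1)$. Then

$$\Big|\binom nk^{-1}\sum_{|S|=k}b_\infty(Z_S)-\beta\Big|_2\to0\quad\text{in probability}.$$

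By contrast, $|b_\infty(Z_{1:k})-\beta|_2$ exceeds a positive constant with probability tending to one.

*Proof sketch.* Naming a coordinate costs about $\log(d/n)$ nats, and each greedy step shortens the Gaussian code for the residuals by the same amount. This is the balance behind sparse regression codes (Venkataramanan et al., 2014). The redundancy therefore stays $o(n)$ while the noise is being fitted. The full proof is in Appendix F.

## 7 Conclusion

The redundancy of a learner bounds its bias and its low-order variance together. This gives a sharp risk bound for subagging and identifies $[1/2,2/3]$ as the set of minimax ratios. High capacity alone does not call for a small ratio: an interpolator that stores its labels efficiently is already repaired by the default bootstrap.

The results have three limits. The optimality is worst-case, so a particular learner may prefer another ratio. The bound gives no consistency when $R$ is of order $k$ or larger, as for nearest neighbors, and we make no claim about greedy trees. Finally, for $\alpha>2/3$ we locate the exact minimax constant only between $\psi(\alpha)$ and $\varphi(\alpha)$.

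## Appendix A: Missing Proof of Lemma 3.4

(i) Increasing the weights only lowers the right side of (2), so assume that $\pi$ is a probability. By the chain rule,

$$\mathrm{KL}\big(P_{W,Z_{1:k}}\,\big\|\,\pi(dw)\,Q_w^{\otimes k}(dz)\big)=\mathrm{KL}(P_W\|\pi)+R\ge R .$$

The log-likelihood ratio on the left is the bracket in (2) plus $\log P(W\mid Z_{1:k})$. The added term is at most zero.

(ii) Fix $W=w$. The laws $P_{Z_{1:k}\mid W=w}$ and $Q_w^{\otimes k}$ are the images of $P_{X_{1:k}\mid W=w}$ and $P_X^{\otimes k}$ under the injective map that attaches the labels $g_w(x_i)$. This map preserves divergence, so $R=I(X_{1:k};W)$.

For finite label sets, $Y_{1:k}$ is a function of $(W,X_{1:k})$, so $I(Y_{1:k};W\mid X_{1:k})=kH(Y\mid X)$. The chain rule for mutual information gives the second formula. ∎

## Appendix B: Missing Proofs of Theorem 4.1 and Corollaries 4.2 and 5.2

**Theorem 4.1.** Assume $R<\infty$. The chain rule, applied conditionally on $W$, gives

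$$R=\sum_{j=0}^{k-1}\mathbb E\,\mathrm{KL}\big(P_{Z_{j+1}\mid W,Z_{1:j}}\,\big\|\,Q_W\big). \tag{4}$$

Fix $j$ and condition on $Z_{1:j}$. Let $\nu_j$ be the conditional law of $W$. Compare the true conditional law of $(W,Z_{j+1})$ with $\nu_j(dw)\,Q_w(dz)$. They have the same first marginal, so their expected divergence is the $j$-th term of (4).

Their second marginals are $P$, because $Z_{j+1}$ is independent of $Z_{1:j}$, and $\int Q_w\,d\nu_j$. Passing to marginals cannot increase divergence. Hence

$$R\ge\sum_{j=0}^{k-1}\mathbb E\,\mathrm{KL}\Big(P\,\Big\|\int Q_w\,d\nu_j\Big).$$

By the tower property, $\int g_w\,d\nu_j=\mathbb E[h\mid Z_{1:j}]$. Put $e_j=\mathbb E\|\mathbb E[h\mid Z_{1:j}]-f^*\|^2$. Assumption 3.1 gives $\sum_{j<k}e_j\le\kappa R$, and $e_k=V$. By (1) and the identity $\sum_{j=0}^k\binom jc=\binom{k+1}{c+1}$,

$$\kappa R+V\ \ge\ \sum_{j=0}^ke_j=\sum_{c=0}^k\frac{\binom{k+1}{c+1}}{\binom kc}V_c=(k+1)\sum_{c=0}^k\frac{V_c}{c+1}.\qquad∎$$

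**Corollary 4.2.** The bound on $\sum_{c\le m}V_c$ is immediate from (3). It includes $\|\bar h-f^*\|\le\sqrt\Delta$.

Since $h$ is $\{0,1\}$-valued, $\sum_{c\ge1}V_c=\mathbb E[\bar h(1-\bar h)]$. The map $u\mapsto u(1-u)$ is $1$-Lipschitz on $[0,1]$, which gives the first bound. The expected misclassification rate is $2\bar\sigma^2+\mathbb E[(\bar h-f^*)(1-2f^*)]$, which gives the last claim. ∎

**Corollary 5.2.** Let $K$ be the number of distinct indices drawn. Given $K=k$, their set is a uniform $k$-subset. So $\hat F_{\rm bag}=\sum_k\mathbb P(K=k)\hat F_{n,k}$, and convexity gives

$$\mathrm{MSE}(\hat F_{\rm bag})\le\sum_k\mathbb P(K=k)\,\mathrm{MSE}(\hat F_{n,k}).$$

For $n\ge20$, $\mathbb EK/n=1-(1-1/n)^n$ lies in $[0.632,0.6416]$. McDiarmid's inequality gives $\mathbb P(|K-\mathbb EK|>n/40)\le2e^{-n/800}$. Apply Theorem 5.1 when $K/n\in[1/2,2/3]$, and use $\mathrm{MSE}\le1$ otherwise. ∎

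## Appendix C: Missing Proof of Theorem 5.3

The upper bound follows from Theorem 5.1 and the continuity of $\varphi$. As $t\to0$,

$$\frac{t\,(e^{\alpha t}-1)}{\alpha\,(e^t-1-t)}=2+\Big(\alpha-\frac23\Big)t+O(t^2).$$

The left side is the average of $(c+1)\alpha^{c-1}$ over $c\ge1$ with weights proportional to $t^{c+1}/(c+1)!$, so $\psi\le\varphi$. These two facts prove statements 1 and 2. For statement 3, take $t=1/(1-\alpha)$ in $\psi$, and use $\varphi(\alpha)\le\alpha^{-2}/(e\log(1/\alpha))$.

It remains to prove the lower bound.

**Step 1: a first-fit learner.** The construction is a form of rejection sampling, as used for channel simulation by Harsha et al. (2010).

Let $X=(U,\omega_1,\omega_2,\dots)$ have independent entries, with $U$ uniform on $[J]$ and each $\omega_i$ uniform on $[0,1]$. Let $Y$ be an independent fair coin, so that $f^*=1/2$. Let $\Theta$ be a multiset of $M$ vectors in $[-1/2,1/2]^J$, with $\log M=o(n)$. List its elements periodically as $\theta^{(1)},\theta^{(2)},\dots$, and put

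$$g_i(x)=\mathbf 1\{\omega_i\le(1+\theta^{(i)}_U)/2\}.$$

The learner returns the least index $W$ for which $g_W$ interpolates its subsample $S$.

Let $\mathcal G$ be generated by all the training pairs $(U_l,Y_l)$, and write $y_l=2Y_l-1$. Define

$$L_\theta=\prod_{l\in S}(1+\theta_{U_l}y_l),\qquad L=\frac1M\sum_{\theta\in\Theta}L_\theta,\qquad \hat\theta(S)=\frac1{ML}\sum_{\theta\in\Theta}\theta L_\theta .$$

Given $\mathcal G$, the functions $g_i$ interpolate independently, with probabilities $p_i=2^{-k}L_{\theta^{(i)}}$. The sum of these over one period is at most $\zeta:=M(3/4)^k$, which is exponentially small.

Within a period, the first success occurs at position $i$ with probability between $(1-\zeta)p_i$ and $p_i$. Different periods are i.i.d. Therefore

$$\mathbb E[\theta^{(W)}_u\mid\mathcal G]=\hat\theta_u(S)+O(\zeta),\qquad \mathbb E[W\mid\mathcal G]\le\frac{2^k}{(1-\zeta)L}.$$

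Jensen's inequality gives $\mathbb E\log W\le k\log2-\mathbb E\log L+1$. This is $O(k)$ because $L\ge2^{-k}$. The weights $\pi(i)=i^{-1-1/k}/(k+1)$ sum to at most one, so (2) yields

$$R\le-\mathbb E\log L+O(\log n). \tag{5}$$

Next apply Jensen's inequality to the MSE, averaging over all $\omega$-coordinates of the training and test inputs. With $S,S'$ independent uniform $k$-subsets,

$$\mathrm{MSE}(\hat F_{n,k})\ge\frac1{4J}\sum_{u=1}^J\mathbb E\big[\hat\theta_u(S)\,\hat\theta_u(S')\big]-O(\zeta). \tag{6}$$

Fix $\delta\in(0,1)$ for the next two steps.

**Step 2: spending the budget on bias.** Take $J=M=1$, and choose $\theta$ with $-\frac k2\log(1-\theta^2)=(1-\delta)r$. Then $\theta\to0$, and (5) gives $R\le r$ for large $n$. By (6),

$$\frac{2n}{r}\,\mathrm{MSE}\ge\frac{1-\delta}{\alpha}-o(1).$$

**Step 3: spending the budget on interactions.** Fix $t>0$ and an integer $m\ge2$. Put $a=\sqrt t$, $\epsilon=1/m$ and $a'=a\epsilon/(1-\epsilon)$. Let the coordinates of $\theta$ be independent, equal to $a\sqrt{J/k}$ with probability $\epsilon$ and to $-a'\sqrt{J/k}$ otherwise. This is the uniform law on a multiset of size $m^J$.

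Let $(G,G')$ be standard normal variables with correlation $\alpha$, and define

$$\ell(z)=\epsilon\,e^{az-a^2/2}+(1-\epsilon)\,e^{-a'z-a'^2/2},\qquad \mu=\ell'/\ell,\qquad \rho=-\mathbb E\log\ell(G).$$

Since $\ell(G)$ is nonconstant with mean one, $\rho>0$. Take $J=\lfloor(1-\delta)r/\rho\rfloor$. Then $J=o(n)$, so Step 1 applies.

The average likelihood factors as $L=\prod_uL^{(u)}$, where $L^{(u)}$ involves only the points with $U_l=u$. Fix $u$. Let $N_S$ count these points in $S$, and let $G_S$ be $\sqrt{J/k}$ times the sum of their $y_l$. For $v\in\{a,-a'\}$, the log-likelihood of $\theta_u=v\sqrt{J/k}$ is

$$vG_S-\frac{v^2}{2}\cdot\frac{JN_S}{k}\Big(1+O\big(\sqrt{J/k}\big)\Big). \tag{7}$$

Here $JN_S/k\to1$ in $L^2$, and $|S\cap S'|/k\to\alpha$ in probability. Lindeberg's theorem, applied given $S$ and $S'$, shows that $(G_S,G_{S'})$ converges in law to $(G,G')$. It follows that

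$$L^{(u)}\Rightarrow\ell(G),\qquad \sqrt{k/J}\,\big(\hat\theta_u(S),\hat\theta_u(S')\big)\Rightarrow\big(\mu(G),\mu(G')\big).$$

The rescaled posterior means are bounded by $a$. The variable $\log L^{(u)}$ lies between the two values in (7), so it is bounded in $L^2$. The expectations in (5) and (6) therefore converge coordinate by coordinate. We get $R\le J(\rho+o(1))+O(\log n)\le r$ for large $n$, and

$$\frac{2n}{r}\,\mathrm{MSE}\ge(1-\delta)\,\frac{\mathbb E[\mu(G)\mu(G')]}{2\alpha\rho}-o(1). \tag{8}$$

**Step 4: rare perturbations.** As $\epsilon\to0$,

$$\frac{\ell(z)-1}{\epsilon}\to e^{az-a^2/2}-1-az,\qquad \frac{\mu(z)}{\epsilon}\to a\big(e^{az-a^2/2}-1\big).$$

Both quotients and $1/\ell(z)$ are bounded in absolute value by $Ce^{C|z|}$, with $C$ depending only on $a$. Also $\rho=\mathbb E[\ell(G)-1-\log\ell(G)]$, and $0\le x-1-\log x\le(x-1)^2/x$. Dominated convergence gives

$$\frac{\rho}{\epsilon^2}\to\frac{e^t-1-t}{2},\qquad \frac{\mathbb E[\mu(G)\mu(G')]}{\epsilon^2}\to t\,(e^{\alpha t}-1).$$

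In (8), let $n\to\infty$, then $m\to\infty$, then $\delta\to0$, and take the supremum over $t$. Together with Step 2, this proves the lower bound $\psi(\alpha)$. ∎

## Appendix D: Missing Proof of Theorem 6.2

We extend the enumeration argument of Manoj and Srebro (2023) from a constant noise rate to an arbitrary reference rule. The displayed bound is trivial if $\mathrm{KL}(v)>1$, so assume $\mathrm{KL}(v)\le1$. Write $v(1\mid x)=v(x)$ and $v(0\mid x)=1-v(x)$.

Fix integers $k\ge2$, $b\ge b_v$ and $\ell\ge1$. Call a list of $k$ pairs in $\{0,1\}^b\times\{0,1\}$ *admissible* if its inputs are distinct and $\prod_iv(y_i\mid x_i)\ge2^{-\ell}$.

Draw $N=2^\ell k(b+1)$ functions on $\{0,1\}^b$, all values being independent with laws $\mathrm{Ber}(v(x))$. A given admissible list is fitted by none of them with probability at most $e^{-k(b+1)}$. There are at most $2^{k(b+1)}$ lists. So some family of $N$ functions contains a fit for every admissible list.

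Given $v,k,b,\ell$, a program can find the lexicographically first such family by exhaustive search. An index of $\lceil\log_2N\rceil$ bits then selects a member. Every admissible list therefore has an interpolating program of length at most

$$|v|+\ell+O(\log(kb\ell)).$$

Apply this to the training sample. Take $b$ to be the least integer at least $b_v$ whose prefixes separate the inputs, and take $\ell=\lceil-\log_2\prod_iv(Y_i\mid X_i)\rceil$. Then

$$\mathbb Eb\le b_v+k^2\bar b,\qquad (\log2)\,\mathbb E\ell\le kH(Y\mid X)+k\,\mathrm{KL}(v)+\log2=O(k).$$

By Kraft's inequality we may use $\pi(w)=2^{-|w|}$ in (2). Jensen's inequality for the logarithmic terms gives

$$R_k\le|v|\log2+k\,\mathrm{KL}(v)+O(\log(k\,\bar b\,b_v)). \tag{9}$$

Corollary 5.2 now proves the first claim. The exponential term and the cases $n<20$ are absorbed into $C$.

By martingale convergence, the entropy of $Y$ given the first $b$ input bits decreases to $H(Y\mid X)$. Clipping and rounding the corresponding conditional probabilities shows that $\inf_v\mathrm{KL}(v)=0$. By (9), $R_k=o(k)$. The consistency claims follow from Theorem 5.1 and Corollary 5.2, and the limit for a single program follows from Corollary 4.2.

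If $f^*$ is a reference rule, then (9) gives $R_k=O(\log k)$. For $k=n-m\ge n/2$ we have $\varphi(\alpha)\le2n/m$, so the MSE is at most $(R_k+2)/m$. ∎

## Appendix E: Missing Proof of Theorem 6.3

We use Corollary 3.4 of Harel et al. (2024), which implies the following. Let the teacher have $w^*$ weights and $\nu^*$ neurons. Consider a sample of size $k$ without conflicting labels, in which a fraction $\hat\eta$ of the labels is flipped. Then it is interpolated by a network of depth $\max(L^*,14)+2$ with at most

$$w^*+kH_2(\hat\eta)+O\big(\nu^*k^{3/4}\,\mathrm{polylog}\,k+d(d+\nu^*)\log k\big)$$

weights, where $H_2$ is binary entropy in bits. Since $w^*\le\nu^*(d+\nu^*)$, our assumptions make this $kH_2(\hat\eta)+o(n)$, uniformly over samples and $k\le n$.

We next count the functions computed by networks of this fixed depth with $w$ weights. There are polynomially many choices of widths, and $2^w$ choices of weight matrices. Permuting the neurons of a hidden layer does not change the function, so we may sort them by their pairs $(\lambda,b)$.

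The sorted pairs of layer $l$ form a multiset of size $d_l$ from $6d_{l-1}$ types. Since $\min(d_l,d_{l-1})\le\sqrt w$, there are at most $(7w)^{6\sqrt w}$ such multisets. Hence there is a prefix code that uses $w+O(\sqrt w\log(2w))$ bits for these functions and $O(1)$ bits for the fair-coin model.

Conflicting labels occur with probability at most $k^2\max_xP(X=x)=o(1)$, and the two-part code then has length $k+O(1)$ bits. By concavity, $\mathbb EH_2(\hat\eta)\le H_2(\eta)$. Since $H(Y\mid X)=H_2(\eta)\log2$, inequality (2) gives $R_k=o(n)$ uniformly in $k\le n$.

Theorem 5.1 and Corollary 5.2 give the MSE claims. The excess error of the majority vote is at most $2\sqrt{\mathrm{MSE}}$. The limit for a single network, first proved by Harel et al., also follows from the bias bound $V_0\le\Delta\to0$. ∎

## Appendix F: Missing Proof of Theorem 6.4

Put $\Lambda=\log(d/n)$ and $m=\lceil n/\Lambda\rceil$. For a subsample $S$, let $\langle u,v\rangle_S=k^{-1}\sum_{i\in S}u_iv_i$, with norm $|\cdot|_S$. Let $\mathbf X$ be the design matrix, with columns $x_j$, and let $r_t=Y-\mathbf Xb_t$. Then

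$$|r_{t+1}|_S^2=|r_t|_S^2-a_t^2,\qquad a_t=\max_j\frac{|\langle r_t,x_j\rangle_S|}{|x_j|_S}.$$

We use repeatedly that $\log\binom dT\le T\log(ed/T)=T\Lambda+o(n)$ when $T$ is of order $n/\Lambda$.

**Step 1: an event covering all subsamples.** There are constants $c,C>0$ such that, with probability tending to one, the following hold for every $k$-subset $S$.

(a) We have $|Y|_S\le C$, and $c|v|_2\le|\mathbf Xv|_S\le C|v|_2$ for every $m$-sparse $v$.

(b) For every vector $r$, $\ \max_j\langle r,x_j\rangle_S^2\ge(2-o(1))(\Lambda/k)\,|r|_S^2$.

The bound on $Y$ follows from the law of large numbers for the full sample. An $n\times m$ Gaussian matrix has norm above $3\sqrt n+\sqrt m$ with probability at most $e^{-2n}$. There are at most $e^{n+o(n)}$ supports, which proves the upper bound in (a).

For fixed $S$ and unit $v$, the chi-square lower tail gives $\mathbb P(|\mathbf Xv|_S\le2c)\le(2c\sqrt e)^k$. Take a union bound over at most $2^n$ subsets and a $(c/C)$-net of the unit sphere in each support. The nets have at most $e^{n+o(n)}$ points in total. For small $c$ this proves the lower bound in (a).

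For (b), choose $z$ with $\mathbb P(|N(0,1)|>z)=n(\log n)^2/d$. Then $z^2=(2-o(1))\Lambda$. For a fixed Euclidean unit vector $u$ supported on $S$,

$$\mathbb P\big(\max_j|u^\top x_j|\le z\big)\le e^{-n(\log n)^2}.$$

Take a union bound over all $S$ and a $(1/n)$-net of the sphere, of size at most $(3n)^n$. By (a), the approximation error is $O(n^{-1/2})$. This proves (b).

Call this event $\mathcal E$. On $\mathcal E$, every $m$ steps shrink $|r_t|_S$ by a constant factor. Over at most $m$ steps from time $t$, the change in the coefficients is $m$-sparse and its image has norm at most $2|r_t|_S$. Apply (a) and sum a geometric series. This shows that $b_t$ converges and that, for all $t$ and $S$,

$$|b_\infty-b_t|_2\le C_1|r_t|_S,\qquad |b_t|_2\le C_2. \tag{10}$$

**Step 2: the time needed to reach a given training error.** Fix $S$ and $D\in(0,\sigma^2)$. Let $\tau$ be the first $t$ with $|r_t|_S^2\le D$. We claim that $\tau\le T$ with probability tending to one, for deterministic integers $T$ satisfying

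$$T\Lambda=\tfrac k2\log(\sigma^2/D)+o(n). \tag{11}$$

With probability tending to one, $\mathcal E$ holds, $|\varepsilon|_S=\sigma+o(1)$ and $\max_j\big||x_j|_S-1\big|=o(1)$. Work on this event.

For the initial phase we use a potential argument of the kind in Temlyakov (2000). Put

$$B_t=1+\sum_j|\beta_j|\,|x_j|_S+\sum_{u<t}a_u,$$

so that $B_0=O(\sqrt s)$. Since $r_t-\varepsilon=\mathbf X(\beta-b_t)$, we have $\langle r_t,r_t-\varepsilon\rangle_S\le a_tB_t$.

Fix $\delta\in(0,1)$. As long as $|r_t|_S\ge|\varepsilon|_S/(1-\delta)$, it follows that $\delta|r_t|_S^2\le a_tB_t$. Hence

$$|r_{t+1}|_S^2\le|r_t|_S^2\,(1-\delta a_t/B_t),\qquad B_{t+1}^\delta\le B_t^\delta\,(1+\delta a_t/B_t).$$

So $|r_t|_S^2B_t^\delta$ does not increase during this phase. This gives $B_t=O(\sqrt s)$, and then $a_t^2\ge c_\delta/s$ for some $c_\delta>0$. Since $\sum_ta_t^2\le|Y|_S^2$, the phase lasts $O(s)=o(n/\Lambda)$ steps.

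By (b), each later step multiplies $|r_t|_S^2$ by at most $1-(2-o(1))\Lambda/k$. Therefore

$$\tau\Lambda\le\tfrac k2\log\frac{\sigma^2}{(1-\delta)^2D}+o(n).$$

Letting $\delta\to0$ slowly enough proves the claim.

**Step 3: a rounded learner with small redundancy.** For each set of $T$ coordinates, choose a $(1/\Lambda)$-net of the ball of radius $C_2$ in that subspace. Let $\mathcal W$ be the union of these nets and $\{0\}$. The nets can be chosen so that $\log|\mathcal W|\le T\Lambda+o(n)$.

Call $S$ *good* if $\tau<\infty$ and some $w\in\mathcal W$ satisfies

$$|w-b_\tau|_2\le1/\Lambda,\qquad |Y-\mathbf Xw|_S^2\le D+\Lambda^{-1/2}.$$

Let $W$ be the first such $w$, and let $W=0$ if $S$ is not good. This is a symmetric function of $Z_S$.

On $\mathcal E\cap\{\tau\le T\}$, rounding $b_\tau$ leaves an $O(m)$-sparse error of norm at most $1/\Lambda$. By (a), its image has norm $O(1/\Lambda)$. So $S$ is good with probability tending to one. Applying Cauchy–Schwarz on the complementary event gives $\mathbb E|Y-\mathbf XW|_S^2\le D+o(1)$.

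Take $q_w(\cdot\mid x)=N(w^\top x,D)$ and uniform weights $\pi$. By (2) and (11),

$$R\le\log|\mathcal W|+\frac k2\Big(\log\frac D{\sigma^2}+\frac{\mathbb E|Y-\mathbf XW|_S^2}{D}-1\Big)\le o(n).$$

To check Assumption 3.1, let $Q=\int Q_w\,d\nu$ and $\bar w=\int w\,d\nu$. For a unit vector $v$, put $\phi=(v^\top X)Y$. Cauchy–Schwarz and the inequality $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$ give

$$\big(v^\top(\bar w-\beta)\big)^2=(\mathbb E_Q\phi-\mathbb E_P\phi)^2\le2\,(\mathbb E_P\phi^2+\mathbb E_Q\phi^2)\,\mathrm{KL}(P\|Q).$$

Since $\mathcal W$ is bounded, both $\kappa$ and $V$ are $O(1)$. Theorem 5.1 shows that the average of $W$ over all subsamples converges to $\beta$ in mean square.

**Step 4: conclusion.** On $\mathcal E$, inequality (10) bounds $|b_\infty-W|_2$ by $C_1\sqrt D+1/\Lambda$ for good $S$, and by $C_2$ for the others. By Markov's inequality, the fraction of subsets that are not good tends to zero in probability. The subagged estimator is therefore within $C_1\sqrt D+o_P(1)$ of $\beta$. The constant $C_1$ does not depend on $D$, so letting $D\to0$ proves consistency.

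For a single run, put $K=\lceil\log(\sigma^2/D)\rceil+1$. With probability tending to one, $b_\tau-\beta$ has at most $Km$ nonzero entries. Splitting it into $K$ sparse pieces and using (a) gives

$$\sigma-\sqrt D-o(1)\le|\mathbf X(b_\tau-\beta)|_S\le C\sqrt K\,|b_\tau-\beta|_2 .$$

By (10),

$$|b_\infty-\beta|_2\ge\frac{\sigma-\sqrt D}{C\sqrt K}-C_1\sqrt D-o(1).$$

For a small enough fixed $D$, the right side is bounded away from zero. ∎
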